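# The Critical Speed for Averaging in Markov-Modulated Restless Bandits without a Global Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A natural way to control restless bandits in a rapidly changing environment is to design a policy for the model with averaged parameters. Duran and Verloop justified this for $N$ bandits in an environment that runs $N$ times faster than a single bandit, provided that the fluid limit of the policy has a global attractor. We determine how fast the environment must be once this assumption is removed. We consider finite state and environment spaces, positive averaged transition rates, and policies that are Lipschitz functions of the proportions of bandits in each state. If these proportions range over a set of dimension $n$, the critical speed is $N^{\max(2,\,1+n/2)}$, up to logarithmic factors.

Above this speed, the stationary probabilities under every such policy, including the averaged Whittle index policy, are asymptotically equal to those of the averaged model. For speeds from $N$ up to the critical one, we construct in each dimension an instance and uniformly Lipschitz policies, depending on $N$, whose cost tends to the optimal value $1/4$ in the averaged model and to $3/4$ in the modulated model. A policy that does not depend on $N$ shows the same reversal at speed $N^b$ when $1\le b<2$, and along a subsequence when $1\le b<n/2$. Hence no polynomial speed suffices for all instances.

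## 1 Introduction

The parameters of computing and communication systems, such as channel qualities and arrival rates, fluctuate over time. When the fluctuations are fast, one usually replaces the parameters by their averages and optimizes the resulting model. This is useful only if the averaged model correctly predicts the long-run cost of the chosen policy.

Duran and Verloop [4] studied this question for restless bandits, Whittle's framework [18] for sharing a limited resource among many controlled Markov processes. In their model, $N$ bandits are driven by an unobserved Markov environment whose speed $\beta$, relative to one bandit, equals $N$. They proved that a Lipschitz policy is asymptotically optimal if an optimal equilibrium of the averaged fluid model is a global attractor under that policy [4, Proposition 4.5]. They applied this to priority policies and to an averaged Whittle index policy.

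The global attractor property is difficult to verify, and a policy can be asymptotically optimal without it. One would prefer a statement that needs no information on the fluid dynamics: *a Lipschitz policy that is asymptotically optimal in the averaged model remains so in a fast environment.* We show that this is false at speed $N$, and we find the speed at which it becomes true.

Throughout, the state and environment spaces are finite and the averaged transition rates are positive. We write $n=\sum_k(J_k-1)$, where $J_k$ is the number of states of a class-$k$ bandit.

- Our *first contribution* is a sufficient speed. For Lipschitz policies, the modulated and averaged costs differ by $O(N^2/\beta)$ if $n=1$, and by $O(N^{1+n/2}\log^2N/\beta)$ if $n\ge2$. Nothing is assumed about attractors or mixing times (Proposition 4.5).
- Our *second contribution* is a lower bound that matches up to logarithms. Let $n\ge2$ and $N\le\beta=o(N^{1+n/2}(\log N)^{1-n/2})$. On one fixed instance, we give uniformly Lipschitz policies, depending on $N$, that are asymptotically optimal in the averaged model. In the modulated model their cost tends to the worst equilibrium value (Proposition 5.5).
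- Our *third contribution* concerns policies that do not depend on $N$, as in [4]. In every dimension, one such policy shows the same reversal for $N\le\beta\le cN^2/\log N$ (Proposition 5.2). For $\beta=N^b$ with $1\le b<n/2$, another does so along a subsequence (Proposition 5.7).

The exponent has a simple explanation. The population jumps at a rate of order $N$, so the environment perturbs it by a relative amount $N/\beta$. A Lipschitz policy can create about $N^{n/2}$ separate wells. The lower bound arranges for the effects in all these wells to add up, and the upper bound shows that no policy amplifies the perturbation further, apart from logarithms.

Section 2 discusses earlier work and Section 3 introduces the model. Section 4 proves the sufficient speed, and Section 5 contains the constructions. The longer proofs of lemmas are in the appendix.

## 2 Related work

Without modulation, Weber and Weiss [17] proved asymptotic optimality of Whittle's policy under a global attractor assumption, and Verloop [16] extended this to a set of priority policies. Hong et al. [8] and Yan [19] avoid the assumption by designing new policies. Our question is whether the performance of a given policy survives modulation.

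Mean-field limits in a fast environment are derived in [2, 3]. Allmeier and Gast [1] prove that the steady-state error at $\beta=N$ is $O(1/N)$, for smooth rates and a unique, globally exponentially stable equilibrium.

The closest work allowing several attractors is that of Yasodharan and Sundaresan [20]. They prove a large deviation principle at $\beta=N$, with a rate function to which the environment contributes. It is also known in physics that environmental noise changes exponentially small escape probabilities [9]. Our two-well example uses this known effect. We are not aware of an earlier determination of the speed at which steady-state averaging holds regardless of the fluid dynamics.

General perturbation theory gives a sufficient speed. By O'Cinneide's bound [13], refined in [15], relative errors in the transition rates are amplified at most in proportion to the number of states. Combined with Lemma 4.1, this requires $\beta\gg N^{1+n}$. For $n\ge2$ we reduce the exponent to $1+n/2$ and show that it cannot be reduced further.

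Our upper bound uses entropy estimates for a conditioned process and its time reversal, in the spirit of Föllmer [5], together with Nummelin's splitting [12] and the Markov chain tree theorem [6]. Our lower bound adapts the idea of a ratchet driven by unequal noise levels [11, 14].

## 3 Model description

There are $K$ classes, with $\gamma_kN$ bandits in class $k$, $\gamma_k>0$. A class-$k$ bandit has $J_k<\infty$ states. The vector $x=(x_{j,k})$ of proportions belongs to
$$\mathcal B=\Big\{x\ge0:\ \sum_jx_{j,k}=\gamma_k\text{ for all }k\Big\},$$
which has dimension $n=\sum_k(J_k-1)\ge1$. The vector of counts $X=Nx$ takes values in the set $\mathcal X$ of integer points of $N\mathcal B$.

The environment is a Markov chain on a finite set $\mathcal Z$ with generator $\beta R$, where $R$ is irreducible with stationary law $\phi$. Separate environments for the classes can be combined into one such chain. In environment $d$, a class-$k$ bandit under action $a\in\{0,1\}$ moves from $i$ to $j$ at rate $q_k^{(d)}(j|i,a)$ and incurs cost at rate $C_k^{(d)}(i,a)$. Up to a change of time unit, the regime of [4] is $\beta=N$. We put $s=N/\beta$ and assume the following throughout.

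**Condition 3.1** *The averaged rates $\overline q_k(j|i,a)=\sum_d\phi(d)q_k^{(d)}(j|i,a)$ are positive for all $k$, $a$ and $i\ne j$.*

A policy $\pi$ is a function $y$ on $\mathcal B$ that gives the proportions of active bandits, with $0\le y(x)\le x$ and $\sum_{j,k}y_{j,k}(x)\le\alpha$. As in the balance equations of [4], $Ny$ need not be an integer. The policy is *$L$-Lipschitz* if $y$ is. Priority policies are Lipschitz [4, Lemma 5.1].

A transition of type $e=(k,i,j)$ moves one class-$k$ bandit from $i$ to $j\neq i$. We also write $e$ for the resulting change in $X$. It occurs at rate $Na_e^d(X/N)$, where
$$a_e^d(x)=y_{i,k}(x)\,q_k^{(d)}(j|i,1)+(x_{i,k}-y_{i,k}(x))\,q_k^{(d)}(j|i,0).$$
The *modulated model* has generator $\mathcal A=\mathcal L+\beta R$ on $\mathcal X\times\mathcal Z$, where $\mathcal L$ collects the population transitions. The *averaged model* has rates $N\overline a_e=N\sum_d\phi(d)a_e^d$ and costs averaged with respect to $\phi$.

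Both chains are irreducible. We denote their stationary laws by $p_\beta$ and $p_\infty$, and their long-run average costs per bandit by $V_\beta^{N,\pi}$ and $V_\infty^{N,\pi}$.

Let $\Phi_t$ be the flow of the fluid equation $\dot x=\sum_e\overline a_e(x)e$. Let $v^*$ be the least averaged cost of a feasible fluid equilibrium, that is, the value of the problem (LP) in [4]. We call policies *asymptotically optimal* if their cost tends to $v^*$.

All estimates are for large $N$. The positive constants $c$ and $C$ may change from line to line, and depend only on the instance and on $L$.

## 4 A sufficient speed

In this section the policy is $L$-Lipschitz. We compare the two models over an exponential time in Section 4.1, collect two further tools in Section 4.2, and pass to the steady state in Section 4.3.

### 4.1 Averaging over an exponential time

We begin with a quantitative form of the asymptotic independence in [4, Lemma 4.1].

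**Lemma 4.1** *For all $X$ and $d$, $|p_\beta(d\,|X)/\phi(d)-1|\le Cs$.*

Let $\tau$ be an independent exponential time with mean one. Define $G_\beta(X,d;Y)=\mathbb P_{X,d}(X(\tau)=Y)$, and let $G(X,Y)$ be the corresponding probability in the averaged model. About $N$ jumps occur before $\tau$, and each is perturbed by a relative amount $s$. The next lemma shows that these errors do not add up.

**Lemma 4.2** *If $s\le c$, then for all $X$, $Y$ and $d$,*
$$\Big|\log\frac{G_\beta(X,d;Y)}{G(X,Y)}\Big|\le Cs\Big(1+\log\frac1{G(X,Y)}\Big).$$

### 4.2 Transition probabilities and sums of weights

Write $\mathcal B_\delta=\{x\in\mathcal B:\min_{j,k}x_{j,k}\ge\delta\}$. The following lemma expresses that the averaged process spreads over a distance $\sqrt N$ in unit time.

**Lemma 4.3** *There is $\delta>0$ such that $\Phi_t(\mathcal B)\subset\mathcal B_{2\delta}$ for $t\ge1$, and such that the following holds with $\mathcal X^\circ=\mathcal X\cap N\mathcal B_\delta$.*

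*a) For all $X,Y\in\mathcal X$, we have $e^{-CN}\le G(X,Y)\le1-c$ and $G(X,\mathcal X^\circ)\ge c$.*

*b) Let $X\in\mathcal X^\circ$, $Y\in\mathcal X$, $t\in[1,2]$ and $r\ge1$ satisfy $|Y-N\Phi_t(X/N)|\le r\sqrt N$. Then $G(X,Y)\ge N^{-C}e^{-Cr^2}$. If also $r\le c\sqrt N$, then in the averaged model*
$$\mathbb P_X(X(t)=Y)\ge N^{-n/2}e^{-Cr^2}.\tag{1}$$

For $w\in(0,1]$, write $\tilde w\approx_\varepsilon w$ if $w^{1+\varepsilon}\le\tilde w\le w^{1-\varepsilon}$. This relation is preserved by products. For sums we use the next lemma.

**Lemma 4.4** *Let $\tilde w_i\approx_\varepsilon w_i$, and let $b_i\ge0$ be not all zero. If $\varepsilon\le\vartheta\le1$ and $\sum_ib_iw_i^{1-\vartheta}\le\Omega$, then*
$$\Omega^{-1}\sum_ib_i\tilde w_i\ \approx_{\varepsilon/\vartheta}\ \Omega^{-1}\sum_ib_iw_i .$$

**Proof:** The function $F(t)=\log(\Omega^{-1}\sum_ib_iw_i^t)$ is convex and $F(1-\vartheta)\le0$. Therefore $F(1-\varepsilon)\le(1-\varepsilon/\vartheta)F(1)$ and $F(1+\varepsilon)\ge(1+\varepsilon/\vartheta)F(1)$. □

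### 4.3 Averaging in steady state

Let $B_N=N^2$ if $n=1$, and $B_N=N^{1+n/2}\log^2N$ if $n\ge2$.

**Proposition 4.5** *Assume Condition 3.1. For every $L$-Lipschitz policy $\pi$ and every $\beta\ge CN\log N$,*
$$\max_{X,d}\Big|\log\frac{p_\beta(X,d)}{p_\infty(X)\phi(d)}\Big|\le\frac{CB_N}{\beta}.\tag{2}$$
*Consequently, $|V_\beta^{N,\pi}-V_\infty^{N,\pi}|\le CB_N/\beta$ for all $\beta>0$.*

**Proof:** The second claim follows from the first because costs are bounded. By Lemma 4.1, it suffices to prove (2) for the marginal $p_\beta(X)$.

This marginal is stationary for the chain with rates $N\sum_dp_\beta(d|X)a_e^d=(1+O(s))N\overline a_e$. If $n=1$, that is a birth-and-death chain with at most $N+1$ states, and its product formula gives (2).

Now let $n\ge2$. The marginal is also stationary for the kernel
$$\tilde G(X,Y)=\sum_dp_\beta(d|X)\,G_\beta(X,d;Y).$$
Lemmas 4.2 and 4.3a give $\tilde G\approx_{Cs}G$ entrywise. By the assumption on $\beta$, we may take $s\log N$ as small as needed.

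*Step 1: reduction to $O(N^{n/2})$ states.* Let $S$ be a maximal $\sqrt N$-separated subset of $\mathcal X^\circ$. Then $M=|S|\le CN^{n/2}$. Partition $\mathcal X^\circ$ into cells $\mathcal X_v$, $v\in S$, by assigning each point to a nearest $v$.

Let $\nu_v$ be the average over $t\in[1,2]$ of the uniform laws on the sets $\{Y\in\mathcal X:|Y-N\Phi_t(v/N)|\le\sqrt N\}$. Each of these sets lies in $\mathcal X^\circ$ and has at least $cN^{n/2}$ points. Since $\Phi_t$ is Lipschitz, (1) provides a constant $\kappa>0$ with $G(X,\cdot)\ge4\kappa\nu_v$ for $X\in\mathcal X_v$. Define
$$H(X,\cdot)=G(X,\cdot)-\kappa\sum_v\mathbf 1_{(X\in\mathcal X_v)}\nu_v,$$
and define $\tilde H$ from $\tilde G$ with the same $\kappa$ and $\nu_v$.

We have $\frac34G\le H\le G$. Wherever something is subtracted, $G\ge N^{-C}$ by Lemma 4.3b, so $\tilde G/G-1=O(s\log(1/G))$ is small. Hence $\tilde H\approx_{Cs}H$ entrywise.

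Put $U(v,\cdot)=\sum_{i\ge0}\nu_vH^i$. The equation $p_\infty G=p_\infty$ gives
$$p_\infty(Y)=\kappa\sum_vp_\infty(\mathcal X_v)\,U(v,Y).\tag{3}$$
The matrix $\kappa U(v,\mathcal X_{v'})$ is stochastic, because $(I-H)\mathbf 1=\kappa\mathbf 1_{\mathcal X^\circ}$. By (3), the vector $(p_\infty(\mathcal X_v))_v$ is invariant for it. The same statements hold for $p_\beta$, with $\tilde U$ defined from $\tilde H$.

*Step 2: comparison of $U$ and $\tilde U$.* By Lemma 4.3a, the row sums of $H^2$ are at most $1-c$. Take $\vartheta=c'/\log N$ with $c'$ small. Hölder's inequality gives
$$\sum_{Y,Z}\big(H(X,Y)H(Y,Z)\big)^{1-\vartheta}\le|\mathcal X|^{2\vartheta}(1-c)^{1-\vartheta}\le1-c/2,$$
and $\sum_YH(X,Y)^{1-\vartheta}\le2$. Thus the sum of $\nu_v(Z_0)\prod_iH(Z_i,Z_{i+1})^{1-\vartheta}$ over all finite paths is at most a constant $\Omega$. Applying Lemma 4.4 to the paths that end in a nonempty set $\mathcal Y$, we get
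$$\tilde U(v,\mathcal Y)/\Omega\ \approx_\eta\ U(v,\mathcal Y)/\Omega,\qquad\eta=Cs\log N\le1.\tag{4}$$

*Step 3: a spanning tree of large weight.* Let $w(v,v')=U(v,\mathcal X_{v'})/\Omega$. Let $\Upsilon_v$ be the sum, over spanning trees of $S$ directed towards $v$, of the product of the edge weights $w$. The Markov chain tree theorem [6, Chapter 6, Lemma 3.1] states that the invariant vector $(p_\infty(\mathcal X_v))_v$ is proportional to $(\Upsilon_v)_v$.

The law $\nu_v$ gives mass at least $N^{-1/2}$ to points within $C\sqrt N$ of $N\Phi_1(v/N)$. Since $U(v,\cdot)\ge\frac34\nu_vG$, Lemma 4.3b yields
$$\log\frac1{w(v,v')}\le C\log N+\frac CN\,|v'-N\Phi_2(v/N)|^2.\tag{5}$$

Fix a root $v_0$. Set $S_0=S$, and let $S_i$ be a maximal $2^i\sqrt N$-separated subset of $S_{i-1}$ containing $v_0$. Stop when only $v_0$ remains, which happens with $2^i\le C\sqrt N$. We have $|S_i|\le CN^{n/2}2^{-in}$, and every point of $N\mathcal B_{2\delta}$ is within $C2^i\sqrt N$ of $S_i$.

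Join each $v\in S_i\setminus S_{i+1}$ to a point of $S_{i+1}$ nearest to $N\Phi_2(v/N)$. Every edge leads to a later level, so this is a tree directed towards $v_0$. By (5) and $n\ge2$,
$$\log\frac1{\Upsilon_{v_0}}\le C\sum_iN^{n/2}2^{-in}(\log N+4^i)\le CN^{n/2}\log N.$$

*Step 4: conclusion.* There are at most $M^M$ trees. By (4) and Lemma 4.4 with $\vartheta=1$,
$$|\log(\tilde\Upsilon_v/\Upsilon_v)|\le\eta\big(M\log M+\log(1/\Upsilon_v)\big)\le C\eta N^{n/2}\log N.$$
Moreover $U(v,Y)\ge\frac34e^{-CN}$, so (4) gives $|\log(\tilde U(v,Y)/U(v,Y))|\le C\eta N$. By (3), $p_\infty(Y)$ is proportional to $\sum_v\Upsilon_vU(v,Y)$, and $p_\beta(Y)$ is proportional to $\sum_v\tilde\Upsilon_v\tilde U(v,Y)$. Normalization at most doubles the logarithmic error, which proves (2). □

**Corollary 4.6** *Assume Condition 3.1 and $\beta/B_N\to\infty$. A sequence of $L$-Lipschitz policies is asymptotically optimal in the modulated model if and only if it is so in the averaged model. This applies to every priority policy, and hence to the averaged Whittle index policy when the averaged model is indexable.*

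## 5 Failure of averaging at lower speeds

All our examples use the following instance $\mathcal I_n$ of dimension $n$.

- There are $n$ classes, each with $m=N/n$ bandits and states $\{0,1\}$, and $\alpha=1$.
- In the averaged model, a bandit changes state at rate $1$ when passive and at rate $3$ when active.
- The environment flips between $+$ and $-$ at rate $\beta$ and affects class 1 only. In $+$, the rates of $0\to1$ are doubled and those of $1\to0$ vanish. In $-$, the roles are reversed.
- A class-1 bandit in state 1 costs $n$ per unit time. There are no other costs.

Condition 3.1 holds. Let $X_k$ be the number of class-$k$ bandits in state 1, so that the cost is $\mathbb E X_1/m$. Choosing a policy amounts to choosing averaged upward and downward rates
$$\lambda_k(X)\in[m-X_k,\ 3(m-X_k)],\qquad\mu_k(X)\in[X_k,\ 3X_k].\tag{6}$$
To *clip* a rate is to project it onto its interval. Policies given on the lattice are extended to $\mathcal B$ by multilinear interpolation, which preserves (6). If the rates change by $O(1)$ between neighbouring states, the extension has a Lipschitz constant independent of $N$.

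By (6), the costs of fluid equilibria form the interval $[1/4,3/4]$. Thus $v^*=1/4$, and $3/4$ is the worst equilibrium cost. We put
$$\rho=3m/4,\qquad\sigma=2\rho/\beta.$$

### 5.1 Two wells

For a rate $\lambda$, write $\lambda^\beta=\lambda/(1+2\lambda/\beta)$.

**Lemma 5.1** *Suppose that the rates $\lambda,\mu$ of class 1 depend only on $X_1$, and that $w(j)\lambda^\beta(j)=w(j+1)\mu^\beta(j+1)$ for all $j$. Then*
$$\hat w(j,+)=\frac{w(j)}{1+2\lambda(j)/\beta},\qquad\hat w(j,-)=\frac{w(j)}{1+2\mu(j)/\beta}\tag{7}$$
*is an invariant measure for $X_1$ together with the environment.*

**Proof:** The flow out of $(j,+)$ is $\beta w(j)$. The flow into it is
$$\beta\hat w(j,-)+2w(j-1)\lambda^\beta(j-1)=\beta\hat w(j,-)+2w(j)\mu^\beta(j)=\beta w(j).$$
The state $(j,-)$ is symmetric. □

**Proposition 5.2** *For every $n\ge1$ there is a Lipschitz policy $\pi$ for $\mathcal I_n$, independent of $N$, such that $V_\infty^{N,\pi}\to1/4$, while $V_\beta^{N,\pi}\to3/4$ whenever $N\le\beta\le cN^2/\log N$.*

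**Proof:** Keep classes $2,\dots,n$ passive. With $x=X_1/m$, let
$$\theta(x)=(x-\tfrac14)^2(\tfrac34-x)(\tfrac{11}{20}-x)\quad\text{on }[\tfrac14,\tfrac34],$$
and let $\theta=0$ elsewhere. Then $\int\theta=0$. Take $\lambda=\rho$ and $\mu=\rho e^{\theta(x)}$, both clipped.

Clipping acts only outside $[1/4,3/4]$, where it makes the weights $w$ of Lemma 5.1 decay at least as $\exp(-cm\,\mathrm{dist}(x,[1/4,3/4])^2)$. Inside this interval,
$$\log w(mx)=-m\int_{1/4}^x\Psi(\theta(x'))\,\mathrm dx'+O(1),\qquad\Psi(\theta)=\log\frac{(1+\sigma)e^\theta}{1+\sigma e^\theta}.$$
Since $\sigma\le3/2$, the measures $\hat w$ and $w$ are comparable.

In the averaged model, $\sigma=0$ and $\Psi(\theta)=\theta$. The integral is positive between the endpoints, and vanishes to third order at $1/4$ and to second order at $3/4$. The two wells thus have masses of order $m^{2/3}$ and $m^{1/2}$, so $x\to1/4$ in probability.

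In the modulated model, $\Psi$ has slope bounded away from zero and $\Psi(\theta)\le\theta/(1+\sigma)-c\sigma\theta^2$ on the range of $\theta$. The wells stay in place, but the weight at $3/4$ exceeds that at $1/4$ by a factor of at least $e^{c\sigma m-C}$. This is at least $N^2$ when $\beta\le cN^2/\log N$ with a small enough constant. Hence $x\to3/4$ in probability. □

### 5.2 A maze

In $\mathcal I_n$, the environment acts as additional noise in direction 1. Climbing in that direction is therefore slightly easier than the averaged model predicts, while the other directions are unaffected. We build a corridor that repeatedly climbs in direction 1 and descends in another, and fold it so that it fills the space.

Let $n\ge2$ and
$$N^{3/2}\le\beta=o\big(N^{1+n/2}(\log N)^{1-n/2}\big).\tag{8}$$
Choose a multiple $\ell$ of 8 such that $W:=\ell^2/(4m)\sim100(n+2)\log N$.

On each axis place integer *centres*, spaced $2\ell$ apart, that fill $[m/4+2\ell,\,3m/4-2\ell]$ up to $O(\ell)$. Use an even number of centres on axis 1 and an odd number on the other axes. The points of the product grid are called *wells*. Neighbouring wells are joined by an *edge*, and each half of an edge will carry a weight $\omega\in[0,1]$.

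For a state $X$, let $r_k$ be the distance from $X_k$ to the nearest centre. Between centres, put
$$\theta^0(r)=\frac{\min(r,\ell-r)}m,\qquad\theta^1(r)=\frac{\min(r-3\ell/4,\ \ell-r)^+}m.$$
Beyond the outermost centres, put $\theta^0(r)=r/m$ and $\theta^1(r)=0$. Let $\chi(r)=\min(1,4(1-r/\ell)^+)$. Between centres we have
$$\sum_{r<\ell}\theta^0(r)=W,\qquad\sum_{r<3\ell/4}\theta^0(r)=\tfrac78W-o(1),\qquad\sum_{r<\ell}\theta^1(r)=\tfrac1{16}W.\tag{9}$$

**Definition 5.3 (Maze policy)** *Let $\omega_k(X)$ be the weight of the half-edge that leaves the well nearest to $X$ in direction $k$, on the side of $X_k$. A move of $X_k$ that decreases $r_k$ has rate $\rho$. A move that increases $r_k$ has rate $\rho e^{-\theta_k(X)}$, where*
$$\theta_k(X)=\theta^0(r_k)+\omega_k(X)\,\theta^1(r_k)\prod_{j\ne k}\chi(r_j).$$
*All rates are then clipped.*

The weight $\omega_k$ changes only where its coefficient vanishes. The inward and outward directions are exchanged only where $\theta_k=0$. Since $\rho\theta^1\le\ell$ and $\chi$ has slope at most $4/\ell$, the policy is Lipschitz with a constant depending only on $n$. By (6), no clipping occurs when $r_k\le\ell$. Further out, clipping can only raise the inward rate and lower the outward rate.

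*The corridor.* Group the levels of axis 1 into consecutive slabs of two levels. Fix a Hamiltonian path through the grid formed by axes $2,\dots,n$. In the first slab, start on the lower level. Alternately cross to the other level and advance one step along this path.

The path has an odd number of vertices, so the last crossing ends on the upper level. Move to the next slab and repeat, with the path reversed. The resulting corridor visits each well once. Its edges are called *open*, and all other edges are *closed*.

A crossing together with the advancing step that follows it is called a *pair*. The number $P$ of pairs is of order $(N/\log N)^{n/2}$. We assign weights as follows, listing the halves of an open edge in the order in which they are traversed:

- closed edges get $(1,1)$;
- in a pair, the crossing gets $(\omega_0(1+\sigma/2),\,0)$ and the advancing step gets $(0,\,\omega_0)$;
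- the remaining open edges get $(0,0)$.

By (8), $PW\sigma\to\infty$. We can therefore choose $\omega_0\le1/4$ such that
$$T:=PW\sigma\omega_0/32\to\infty,\qquad T\le\log N.$$

*Heights.* Set $\Theta_k(\theta)=\theta$, except that in the modulated model
$$\Theta_1(\theta)=\log\frac{\rho^\beta}{(\rho e^{-\theta})^\beta}=\log\frac{e^\theta+\sigma}{1+\sigma},$$
in the notation of Lemma 5.1. Let $E_k(\omega)=\sum_{r<\ell}\Theta_k(\theta^0(r)+\omega\theta^1(r))$.

Give the first well height $0$. Across an open edge from $v$ to $v'$, in direction $k$ and with weights $(\omega,\omega')$, define
$$h(v')=h(v)+E_k(\omega)-E_k(\omega').\tag{10}$$
In the modulated model, $\Theta_1'=1-(1+o(1))\sigma$ uniformly on the relevant range. By (9), every pair changes the height by the same amount
$$\Delta=\begin{cases}T/P&\text{in the averaged model,}\\-(1+o(1))\,T/P&\text{in the modulated model.}\end{cases}\tag{11}$$

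The next lemma shows that leakage through the walls is negligible. We state it for approximately stationary laws, as needed in Section 5.3. The *core* of a well is the set of states within $\ell/\sqrt{2n}$ of it in every coordinate.

**Lemma 5.4** *Let $\mathcal A$ be the generator under the maze policy in either model. Let $p$ be a probability law such that $\|p\mathcal A\|_1$ tends to zero faster than every power of $N$. In the modulated model, assume also that $p(d|X)=\phi(d)(1+O(\sigma))$. Then the cores have total probability $1-o(1)$. Uniformly in $v$, the core of $v$ has probability*
$$(1+o(1))\,e^{-h(v)}\Big/\sum_{v'}e^{-h(v')}.$$

**Proposition 5.5** *For every $n\ge2$ there is $L$ with the following property. If*
$$N\le\beta=o\big(N^{1+n/2}(\log N)^{1-n/2}\big),$$
*then there are $L$-Lipschitz policies $\pi_N$ for $\mathcal I_n$ with $V_\infty^{N,\pi_N}\to1/4$ and $V_\beta^{N,\pi_N}\to3/4$.*

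**Proof:** For those $N$ with $\beta<N^{3/2}$, use Proposition 5.2. Otherwise use the maze policy. By Lemma 4.1, Lemma 5.4 applies to both stationary laws.

Label each well by the number $i\in\{0,\dots,P\}$ of pairs completed on reaching it. At most four wells have label $i$. All of them have height at least $i\Delta$, and at least one has height $i\Delta$. Up to bounded factors, the probability of label $i$ is thus proportional to $e^{-i\Delta}$.

By (11) and $T\to\infty$, the ratio $i/P$ tends in probability to $0$ in the averaged model and to $1$ in the modulated model. All slabs contain equally many pairs, so $X_1/m=1/4+i/(2P)+o(1)$ on the cores. The result follows. □

For $\beta=N^b$ with $b\ge1$, Propositions 4.5, 5.2 and 5.5 identify the critical exponent. Under Condition 3.1, averaging is valid uniformly over $L$-Lipschitz policies if $b>\max(2,1+n/2)$. It fails on $\mathcal I_n$, for a fixed $L$, if $b<\max(2,1+n/2)$.

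### 5.3 A single policy for all population sizes

The maze depends on $N$, whereas a policy in [4] sees only proportions. We remove this dependence by letting two classes measure $N$. The fluctuations of one class push the other to a position that reveals their size.

Keep class $n-1$ passive. Put $Q=X_{n-1}-m/2$ and $Z=X_n-m/2$, and give class $n$ the clipped rates
$$\lambda_n=\rho+|Q|,\qquad\mu_n=\rho+Z|Z|/m.\tag{12}$$
In terms of proportions, this rule is Lipschitz and independent of $N$. The two classes evolve independently of the environment and of the other classes.

**Lemma 5.6** *In steady state, $m^{-1/3}\le Z/m\le2m^{-1/5}$, except with probability at most $\exp(-cm^{1/10})$.*

**Proposition 5.7** *Let $1\le b<n/2$ and $\beta=N^b$. There are a Lipschitz policy $\pi$ for $\mathcal I_n$, independent of $N$, and a sequence $N_i\to\infty$ along which $V_\infty^{N,\pi}\to1/4$ and $V_\beta^{N,\pi}\to3/4$.*

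**Proof:** Proposition 5.2 covers $b<2$, so assume $b\ge2$. Then (8) holds with $n-2$ in place of $n$. Let $y^N$ be the maze policy on the first $n-2$ classes. Its construction uses only that $m$ is proportional to $N$. Control the last two classes as above.

As $N\to\infty$, $y^N$ converges to a Lipschitz policy $y^\infty$. Under $y^\infty$, the rates before clipping equal $\rho$, except that moves away from $[1/4,3/4]$ have rate $\rho\exp(-\mathrm{dist}(X_k/m,[1/4,3/4]))$. Moreover,
$$\|y^N-y^\infty\|_\infty=O(\ell/m)=o(m^{-1/3}).\tag{13}$$

Choose $N_i=nm_i$ increasing so quickly that the intervals $[m_i^{-1/3}/2,\,3m_i^{-1/5}]$ are disjoint. Let $\psi_i$ take values in $[0,1]$, vanish outside the $i$th interval, equal $1$ on $[m_i^{-1/3},2m_i^{-1/5}]$, and have slope at most $2m_i^{1/3}$. On the first $n-2$ classes use
$$y=y^\infty+\sum_i\psi_i(Z/m)\,(y^{N_i}-y^\infty).$$
This is feasible by convexity. By (13) and the disjointness of the supports, it is Lipschitz.

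For $N=N_i$, let $p$ be the stationary marginal of the first $n-2$ classes, together with the environment in the modulated model. Their rates agree with those of the maze generator $\mathcal A$ outside the exceptional event of Lemma 5.6. Hence $\|p\mathcal A\|_1\le CN\exp(-cm^{1/10})$. Lemma 4.1, applied to the whole system, supplies the other hypothesis of Lemma 5.4. We conclude as in Proposition 5.5. □

## 6 Conclusions and future work

For finite models with positive averaged rates, we determined the speed at which averaging predicts the long-run cost uniformly over $L$-Lipschitz policies. It is $N^{\max(2,1+n/2)}$, up to logarithms. In particular, the global attractor assumption in [4, Proposition 4.5] cannot be replaced by asymptotic optimality in the averaged model, even if the speed $N$ is raised to any fixed power.

Our examples are designed to be sensitive to the environment. They are not priority policies, and their activation constraint is slack. The averaged Whittle index policy is covered by the upper bound, but we do not know the smallest speed that suffices for it. For policies independent of $N$, our results place the critical exponent between $\max(2,n/2)$ and $\max(2,1+n/2)$. Its exact value for $n\ge3$ and the correct logarithmic factors remain open.

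## Appendix

For a function $f$ on $\mathcal X\times\mathcal Z$, write
$$\overline f(Z)=\sum_d\phi(d)f(Z,d),\qquad\langle f\rangle=\sum_Z\overline f(Z),\qquad\|f\|(Z)=\max_d|f(Z,d)|.$$
Let $\mathcal A^\dagger=\mathcal L^\dagger+\beta R^\dagger$ be the adjoint of $\mathcal A$ for the inner product $\langle ff'\rangle$. Both $R$ and $R^\dagger$ are irreducible generators with stationary law $\phi$. Hence
$$\overline{Rf}=\overline{R^\dagger f}=0,\qquad\|f-\overline f\|\le C\min(\|Rf\|,\|R^\dagger f\|).\tag{14}$$

**Proof of Lemma 4.1:** The function $g=p_\beta/\phi$ satisfies $\beta R^\dagger g=-\mathcal L^\dagger g$. Here $\mathcal L^\dagger g$ is a nonnegative inflow minus an outflow that is at most $CN\overline g$. Since $\overline{\mathcal L^\dagger g}=0$, the inflow is at most $CN\overline g$ as well. Now (14) gives $\|g-\overline g\|\le Cs\overline g$. □

**Proof of Lemma 4.2:** Fix $X$ and $Y$. Define the positive functions $u=(I-\mathcal A)^{-1}\mathbf 1_Y$ and $g=(I-\mathcal A^\dagger)^{-1}\mathbf 1_X$. Then $u(Z,d)=G_\beta(Z,d;Y)\le1$. Also $\phi g$ is a probability law, so $g\le C$. Put
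$$\Gamma=\overline u(X)=\overline g(Y),\qquad\Lambda=1+\log(1/\Gamma).$$
We will show that $|\partial_\beta\Lambda|\le CN\beta^{-2}\Lambda$.

*Preliminary bounds.* We have
$$\beta Ru=u-\mathbf 1_Y-\mathcal Lu,\qquad\beta R^\dagger g=g-\mathbf 1_X-\mathcal L^\dagger g.\tag{15}$$
Averaging the first equation over $\phi$ shows that $\mathbf 1_Y$ and the off-diagonal part of $\mathcal Lu$ are at most $CN\overline u$. The second equation gives the analogous bounds for $g$. Therefore
$$\|\beta Ru\|\le CN\overline u,\qquad\|\beta R^\dagger g\|\le CN\overline g.\tag{16}$$
By (14), $u=(1+O(s))\overline u$ and $g=(1+O(s))\overline g$.

*Entropy bounds.* Fix $z=(Z,d)$. To each transition $z\to z'$ associate its rate $a$ and the ratio $r=u(z')/u(z)$. To each transition $z'\to z$ associate $a^\dagger=\mathcal A^\dagger(z,z')$ and $r^\dagger=g(z')/g(z)$. If $Z-e\notin\mathcal X$, add a fictitious incoming transition of type $e$ with $a^\dagger=Na_e^d(Z/N)$ and $r^\dagger=0$.

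By the Lipschitz property, the incoming and outgoing rates of each type $e$ differ by $O(1)$. Thus
$$\mathcal Au=u\sum a(r-1),\qquad\mathcal A^\dagger g=g\Big(\sum a^\dagger(r^\dagger-1)+O(1)\Big).\tag{17}$$
The same formulas hold for $\mathcal L$ and $\mathcal L^\dagger$, with the sums restricted to population transitions.

Let $\Xi(r)=r\log r-r+1$, which is at least $(\sqrt r-1)^2$. Define $F=\sum a\,\Xi(r)$ and $F^\dagger=\sum a^\dagger\,\Xi(r^\dagger)$. For any function $\psi$,
$$\sum_{z\ne z'}\phi(d)g(z)\mathcal A(z,z')u(z')\big(\psi(z')-\psi(z)\big)=\langle g\mathcal A(u\psi)-g\psi\mathcal Au\rangle=\langle\psi\,(g\mathbf 1_Y-u\mathbf 1_X)\rangle.$$
Take $\psi=\log u$ and group the terms by $z$. Then take $\psi=-\log g$ and group them by $z'$. Using $u\le1$, $g\le C$ and Jensen's inequality, we obtain
$$\Big\langle gu\sum a\,r\log r\Big\rangle\le\Gamma\log\frac1\Gamma,\qquad\Big\langle gu\sum a^\dagger r^\dagger\log r^\dagger\Big\rangle\le\Gamma\log\frac C\Gamma.$$
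Moreover $\langle g\mathcal Au\rangle=\langle u\mathcal A^\dagger g\rangle=\langle gu\rangle-\Gamma$. Together with (17), this gives first $\langle gu(1+F)\rangle\le\Gamma\Lambda$, and then
$$\langle gu(1+F+F^\dagger)\rangle\le C\Gamma\Lambda.\tag{18}$$

*The derivative.* Over population transitions, the preliminary bounds give $\sum a(r+1)\le CN$ and $\sum a^\dagger(r^\dagger+1)\le CN$. Writing $|r-1|=|\sqrt r-1|(\sqrt r+1)$ and applying Cauchy–Schwarz in (17), we get
$$|\mathcal Lu|\le Cu\sqrt{NF},\qquad|\mathcal L^\dagger g|\le Cg\big(1+\sqrt{NF^\dagger}\big).\tag{19}$$
Differentiating the resolvent gives $\partial_\beta\Gamma=\langle gRu\rangle=\langle(g-\overline g)Ru\rangle$. By (14),
$$|\partial_\beta\Gamma|\le C\beta^{-2}\sum_Z\|\beta R^\dagger g\|\,\|\beta Ru\|.$$
Insert (15). By (16), the terms involving $\mathbf 1_X$ or $\mathbf 1_Y$ contribute at most $CN(\overline u(X)+\overline g(Y))=2CN\Gamma$ to the sum. By (19), the others contribute at most $CN\langle gu(1+F+F^\dagger)\rangle$. So (18) yields $|\partial_\beta\Lambda|\le CN\beta^{-2}\Lambda$.

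Let $\beta\to\infty$ with $N$ fixed. Then $u-\overline u\to0$, and averaging (15) shows that $\Gamma\to G(X,Y)$. Integrating the differential inequality from $\beta$ to $\infty$ gives
$$\Lambda=(1+O(s))\big(1+\log(1/G(X,Y))\big).$$
Since $u(X,d)=(1+O(s))\Gamma$, the lemma follows. □

**Proof of Lemma 4.3:** Condition 3.1 gives $\dot x_{j,k}\ge c-Cx_{j,k}$. For small $\delta$, the set $\mathcal B_\delta$ is therefore forward invariant, and $\Phi_t(\mathcal B)\subset\mathcal B_{2\delta}$ for $t\ge1$.

*a)* For Lipschitz rates, $X(t)/N-\Phi_t(X(0)/N)\to0$ in probability, uniformly in $t\le2$ and in the initial state [10]. Hence $G(X,\mathcal X^\circ)\ge c$.

The total jump rate lies between $cN$ and $CN$. The balance equation for $G(X,\cdot)$ at $Y$ gives $cN\,G(X,Y)\le1+CN(1-G(X,Y))$, which proves the upper bound.

For the lower bound, go from $X$ to $Y$ by moving each surplus bandit directly to its target, in at most $N$ jumps. A prescribed jump out of a state holding $j$ bandits is the next event with probability at least $cj/N$. Removing $l$ bandits from one state thus contributes a factor of at least $c^l\,l!/N^l\ge c^le^{-N}$. Stopping at $Y$ contributes a factor of at least $c/N$. The product is at least $e^{-CN}$.

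*b)* We first prove (1). Let $\lambda_e(t')=N\overline a_e(\Phi_{t'}(X/N))$, which lies in $[cN,CN]$, and let $\Lambda_e=\int_0^t\lambda_e$. Let $E$ be the number of transition types.

Some $n$ of the vectors $e$ form a basis of the lattice of differences of states. Choose integers $k_e$ for the other types within $\sqrt N$ of $\Lambda_e$, and solve $\sum_ek_ee=Y-X$ for the remaining ones. This produces at least $cN^{(E-n)/2}$ solutions $k$, all with $|k_e-\Lambda_e|\le Cr\sqrt N$.

Under a reference law, let $\Pi_e$ be independent Poisson processes with intensities $\lambda_e$, and let $X(\cdot)=X+\sum_e\Pi_e(\cdot)e$. By Stirling's formula, each event $\{\Pi(t)=k\}$ has reference probability at least $N^{-E/2}e^{-Cr^2}$. Condition on one such event. The points of $\Pi_e$ are then independent with density $\lambda_e/\Lambda_e$.

Let $\zeta$ be the first time at which $X(\cdot)$ is further than $C_1r\sqrt N$ from the fluid path. The empirical distribution function of $k_e$ independent points has uniform error $O(k_e^{-1/2})$ in probability. So $\zeta>t$ with conditional probability at least $3/4$, if $C_1$ is large. If $r\le c\sqrt N$, then up to time $\zeta$ the path stays in $\mathcal X$, and
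$$\xi_e(t')=N\overline a_e(X(t'-)/N)/\lambda_e(t')-1$$
satisfies $|\xi_e|\le Cr/\sqrt N\le1/2$.

On $\{\zeta>t\}$, the log-likelihood ratio of the averaged chain to the reference law is
$$\sum_e\int_0^t\big(\log(1+\xi_e)\,\mathrm d\Pi_e-\xi_e\lambda_e\,\mathrm dt'\big)\ge\sum_e\int_0^t\xi_e\,(\mathrm d\Pi_e-\lambda_e\,\mathrm dt')-Cr^2.$$
Under the conditioning, $\Pi_e$ has intensity $\hat\lambda_e(t')=\lambda_e(t')(k_e-\Pi_e(t'-))/\int_{t'}^t\lambda_e$. The number of remaining points is binomial, so
$$\mathbb E|\hat\lambda_e(t')-\lambda_e(t')|\le C\sqrt N\big(r+(t-t')^{-1/2}\big).$$
Thus $\int_0^{t\wedge\zeta}|\xi_e||\hat\lambda_e-\lambda_e|\,\mathrm dt'$ has mean at most $Cr^2$. The martingale $\int_0^{t\wedge\zeta}\xi_e(\mathrm d\Pi_e-\hat\lambda_e\,\mathrm dt')$ has variance at most $Cr^2$.

By the Markov and Chebyshev inequalities, with conditional probability at least $1/2$ we have both $\zeta>t$ and a likelihood ratio of at least $e^{-Cr^2}$. Summing over $k$ proves (1).

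Finally, the hypothesis on $Y$ persists, with $Cr$ in place of $r$, on a subinterval of $[1,2]$ of length $N^{-1/2}$. Integrating (1) over it gives the bound on $G$ when $r\le c\sqrt N$. For larger $r$, it follows from a). □

**Proof of Lemma 5.4:** We write the proof for the modulated model. For the averaged model, omit the environment and use $w$ in place of $\hat w$. Note that $\sigma=O(N^{-1/2})$.

*Step 1: concentration on the cores.* Fix a coordinate $k$, a centre, and a side of that centre. Let $f(r)$ be the probability that $X_k$ lies at distance $r$ on that side. The outward rate is at most $\rho e^{-\theta^0(r)}$ and the inward rate is at least $\rho$. The flows in the two directions between consecutive levels differ by at most $\|p\mathcal A\|_1$. Hence
$$f(r+1)\le e^{-\theta^0(r)+C\sigma}f(r)+\|p\mathcal A\|_1.$$
Products of consecutive factors in this recursion are at most $e^{C\sigma\ell}\le N$. Also $\sum_{r'<r}\theta^0(r')\ge r(r-1)/(4m)$. For $r>\ell/\sqrt{2n}$ we have $\sigma=o(r/m)$, and therefore
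$$f(r)\le e^{-r^2/(5m)}f(0)+N^2\|p\mathcal A\|_1\le e^{-2W/(5n)}f(0)+N^2\|p\mathcal A\|_1.$$
Summing over $r$, sides, centres and coordinates shows that the cores have probability $1-o(1)$.

*Step 2: an almost invariant measure.* Call coordinate $k$ *high* if $r_k>3\ell/4$. Let $\mathcal T$ be the set of states with all $r_k\le\ell$ and at most one high coordinate, excluding those whose high coordinate is at the midpoint of a closed edge. For $X\in\mathcal T$ with nearest well $v$, define
$$\log w(X)=-h(v)-\sum_k\sum_{r<r_k}\Theta_k\big(\theta^0(r)+\omega_k(X)\theta^1(r)\big).$$
At the midpoint of an open edge, the two choices of $v$ agree by (10), since the other coordinates are not high. Define $\hat w$ on $\mathcal T\times\mathcal Z$ by (7) with the rates $\lambda_1(X),\mu_1(X)$, and set $\hat w=0$ elsewhere.

On $\mathcal T$, the product of the factors $\chi$ in $\theta_k$ equals $1$ whenever $\theta^1(r_k)\ne0$. Moreover, a move of a coordinate $k\ge2$ within $\mathcal T$ does not change $\lambda_1$ or $\mu_1$. Such moves therefore satisfy detailed balance for $\hat w$. Moves of coordinate 1 within $\mathcal T$ satisfy the relation assumed in Lemma 5.1.

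By the computation in that lemma, the only contributions to $\hat w\mathcal A$ come from neighbouring pairs $X\in\mathcal T$, $X'\notin\mathcal T$. Each contributes at most $CNw(X)$. Such an $X$ has one of the following properties:

- two of its coordinates have $r_k\ge3\ell/4$;
- one coordinate is at distance $\ell$ beyond an outermost centre;
- one coordinate is adjacent to the midpoint of a closed edge.

By (9) and $\sigma W\to0$, the double sum defining $w(X)$ is at least $17W/16-o(1)$ in each case. Also $h\ge-2\log N$ by (11). Hence
$$\|\hat w\mathcal A\|_1\le CN^{n+3}e^{-17W/16}.\tag{20}$$

Let $\mathcal C\subset\mathcal T$ be the union of the cores and the lattice segments along open edges. At the two ends of a pair the height is at most $T$, and the weights on open edges are below $1/2$. The double sum is at most $W$ on a core. Using (9) on the segments, we obtain
$$\hat w\ge cN^{-1}e^{-33W/32}\quad\text{on }\mathcal C\times\mathcal Z.\tag{21}$$

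*Step 3: comparison of $p$ and $\hat w$.* Let $g=p/\hat w$ on $\mathcal C\times\mathcal Z$. We claim that every transition $z\to z'$ in this set satisfies
$$|g(z)-g(z')|\,\hat w(z)\,\mathcal A(z,z')\le\|p\mathcal A\|_1+g(z')\|\hat w\mathcal A\|_1.\tag{22}$$
Put $\nu=p-g(z')\hat w$, so that $\nu(z')=0$. Suppose that $\nu(z)>0$, and let $\mathcal P=\{\nu>0\}$. Then
$$-(\nu\mathcal A)(\mathcal P)=\sum_{z_1\in\mathcal P,\,z_2\notin\mathcal P}\big(\nu(z_1)\mathcal A(z_1,z_2)-\nu(z_2)\mathcal A(z_2,z_1)\big)\ge\nu(z)\mathcal A(z,z').$$
This gives (22). If $\nu(z)<0$, apply the same argument to $-\nu$.

The set $\mathcal C\times\mathcal Z$ has $O(N^n)$ states and is connected by transitions of rate at least $1$. Summing (22) along a path, and using (20) and (21), gives
$$\max g-\min g\le CN^{2n+4}e^{-W/32}\max g+N^C\|p\mathcal A\|_1.$$
The coefficient of $\max g$ tends to zero by the choice of $W$. By Step 1, $\max g\ge cN^{-n-2}$, so the last term is also $o(\max g)$. Hence $g$ is constant up to a factor $1+o(1)$.

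The $\hat w$-mass of the core of $v$ is $e^{-h(v)}$ times a quantity that does not depend on $v$. Together with Step 1, this proves the lemma. □

**Proof of Lemma 5.6:** The variable $X_{n-1}$ is binomial with parameters $m$ and $1/2$. Hoeffding's inequality gives
$$\mathbb P(|Q|>m^{0.55})\le2e^{-2m^{0.1}}.\tag{23}$$

For the lower bound on $Z$ we use an exponential drift argument as in [7]. Let $f(Q)=\frac14\sqrt{Q^2+m}$. Its drift is
$$\frac m2\big(f(Q+1)+f(Q-1)-2f(Q)\big)-Q\big(f(Q+1)-f(Q-1)\big).$$
The first term is nonnegative, and is at least $c\sqrt m$ when $|Q|\le\sqrt m$. The second term is at least $-|Q|/2$.

Put $Y=Z+f(Q)$. If $Y\le m^{0.7}$, then $Z\le m^{0.7}$, and the clipped rates (12) give $Z$ a drift of at least $|Q|-m^{0.4}$. The drift of $Y$ is then at least $c\sqrt m$. The jumps of $Y$ have size at most $1$ and total rate at most $Cm$.

Let $F=\exp(-c'(Y-m^{0.7})/\sqrt m)$, with $c'$ small. Its drift is at most $-cF$ when $Y\le m^{0.7}$, and at most $Cm$ otherwise. Stationarity gives $\mathbb E[F;\,Y\le m^{0.7}]\le Cm$. Hence
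$$\mathbb P(Y\le m^{0.7}/2)\le Cme^{-cm^{0.2}}.$$
With (23), this shows that $Z\ge m^{2/3}$ with the required probability.

For the upper bound, let $z\ge m^{0.8}$. Here clipping can only lower $\lambda_n$ and raise $\mu_n$. Equating the flows between $z$ and $z+1$ and using (23),
$$(\rho+m^{0.6})\,\mathbb P(Z=z+1)\le(\rho+m^{0.55})\,\mathbb P(Z=z)+me^{-2m^{0.1}}.$$
The resulting contraction factor is at most $1-cm^{-0.4}$. Iterating from level $m^{0.8}$ and summing over $z>2m^{0.8}$ gives $\mathbb P(Z>2m^{0.8})\le e^{-cm^{0.1}}$. □
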